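# Local and Global Best Approximation with Prescribed Norm

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $M$ be a real normed space, and let $L$ be a subspace of finite dimension $n\geqslant 2$, with unit sphere $U(L)$. For a given $m\in M$, best approximation with prescribed norm is the problem

$$\text{find } u\in U(L) \text{ to minimize } \|u-m\|. \tag{1.1}$$

A *local solution* minimizes $\|u-m\|$ on one of its neighbourhoods in $U(L)$. We call it *spurious* if it is not a global solution. Ross and Belford [11] studied local solutions for Haar subspaces in the Chebyshev norm, and Watson [13] gave necessary conditions and sufficient conditions for arbitrary norms. Watson noted that (1.1) is equivalent to a convex problem if every unconstrained best approximation has norm at least one, and that spurious solutions may occur otherwise. We ask for which norms they actually do occur.

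They never occur in an inner product space, because there

$$\|u-m\|^2=1+\|m\|^2-2(u,m) \tag{1.2}$$

is an affine function on a Euclidean sphere. This depends on the same norm appearing in both the objective and the constraint. With two different Euclidean norms one minimizes a general convex quadratic on a sphere, and a spurious solution is possible (Martínez [9]).

The object of this paper is to prove the converse. *If $\dim M\geqslant\max\{3,2n-2\}$, and (1.1) has no spurious solution for any $m$ and any $L$ of the given dimension $n$, then $M$ is an inner product space* (Theorem 3). No smoothness or strict convexity is assumed. When all $n\geqslant2$ are admitted, the spaces without spurious solutions are exactly the inner product spaces and the strictly convex planes. For a single subspace of dimension 2 or 3, the absence of spurious solutions already forces a projection of norm one from each $L+Rm$ onto $L$ (Theorem 1). Section 3 shows that this last statement fails in dimension 5. It also shows that every subspace of finite dimension at least 2 in $C[a,b]$, or in $L_p[a,b]$ with $1\leqslant p<\infty$ and $p\ne2$, has spurious solutions for some $m$.

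Let $B(m,r)$ be the closed ball of $M$ with centre $m$ and radius $r$. A set is *$B$-connected* if its intersection with every such ball is connected, the empty set being counted as connected. This property, and sets on which all local best approximations are global, have been studied in the theory of suns (see Vlasov [12] and Alimov [1]). In Euclidean space it is closely related to Banchoff's spherical two-piece property [2]. We are not aware of an earlier characterization of inner product spaces by either property of the spheres $U(L)$. The link between the two properties is of a familiar kind, and we use it in the following form.

**LEMMA 1.** *Let $l_1,\dots,l_n$ be a basis of $L$. If $U(L)$ is not $B$-connected, there exists $m\in M$ for which (1.1) has a spurious solution, and continues to have one after any sufficiently small perturbation of $l_1,\dots,l_n,m$.*

*Proof.* Let $U(L)\cap B(m_0,r)$ be the union of disjoint nonempty compact sets $E_1,E_2$, where $E_1$ contains a global solution $u_1$ for $m_0$. Choose $O\supset E_2$, open in $U(L)$, with $\overline O\cap E_1=\varnothing$. Its relative boundary $\partial O$ is nonempty and misses $B(m_0,r)$. For $0\leqslant t\leqslant1$ put

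$$m_t=m_0+t(u_1-m_0),\qquad e_t(u)=\|u-m_t\|-\|u_1-m_t\|.$$

The triangle inequality gives $e_t\geqslant e_0$. Let $\beta=\min_{\partial O}e_0$ and $\mu(t)=\min_{\overline O}e_t$. Then $\mu$ is continuous, $0\leqslant\mu(0)<\beta$ and $\mu(1)>0$. Hence $0<\mu(t)<\beta$ for some $t$, and for $m=m_t$,

$$\|u_1-m\|<\min_{\overline O}\|u-m\|<\min_{\partial O}\|u-m\|. \tag{1.3}$$

Thus $O$ contains a spurious solution. If the $l_i'$ are close to the $l_i$, the map $\sum a_il_i\mapsto\sum a_il_i'/\|\sum a_il_i'\|$ is a homeomorphism of the unit spheres which is uniformly close to the identity. The strict inequalities (1.3) therefore survive small perturbations. ∎

## 2. CONDITIONS FOR ALL LOCAL SOLUTIONS TO BE GLOBAL

The Blaschke–Kakutani theorem ([8]; see also [7, Section 1]) states that a normed space of finite dimension at least 3 is an inner product space if each of its hyperplanes through 0 is the range of a projection of norm one. We obtain such projections from the next lemma.

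**LEMMA 2.** *Let $Z\ne\{0\}$ be a finite-dimensional subspace of $M$, and let $m\notin Z$. Suppose that for each $r>\|m\|$ there exists $c_r\in Z$ with*

$$Z\cap B(m,r)\subset B(c_r,r). \tag{2.1}$$

*Then there is a projection of norm one from $Z+Rm$ onto $Z$.*

*Proof.* If $z\in Z\cap B(m,r)$, the ball of $Z$ with centre $z$ and radius $r-\|z-m\|$ lies in $B(c_r,r)$. Hence $\|z-c_r\|\leqslant\|z-m\|$. In particular $\|c_r\|\leqslant\|m\|$, so $c_r$ has a limit point $c$ as $r\to\infty$. Then $\|z-c\|\leqslant\|z-m\|$ for all $z\in Z$, and $z+tm\mapsto z+tc$ is the required projection. ∎

To verify (2.1), we choose a point $c\in Z$ and let $\rho>0$ be the greatest distance from $c$ to a point of $C=Z\cap B(m,r)$. The map $z\mapsto(z-c)/\rho$ takes $C$ onto $Z\cap B((m-c)/\rho,r/\rho)$, a set of the same form lying in the unit ball. We call this *normalizing at $c$*, and keep the letters $C,m,r$ for the new data. If the normalized set has diameter 2, then the original radius satisfies $r\geqslant\rho$, and (2.1) holds with $c_r=c$.

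We repeatedly use the fact that a decreasing intersection of compact connected sets is connected. The passage to faces in the next proof is Kuiper's method of top-sets (see [4]).

**THEOREM 1.** *Let $n=2$ or $3$, and let $U(L)$ be $B$-connected, as it is if (1.1) has no spurious solution for any $m$. Then for each $m\in M$ there is a projection of norm one from $L+Rm$ onto $L$.*

*Proof.* Let $m\notin L$ and $r>\|m\|$. Normalize $C=L\cap B(m,r)$ at the centre of a smallest ball of $L$ containing it. Let $S$ be the unit sphere of the dual space $L^{\rm D}$, and put

$$h(w)=\max_{z\in C}w(z),\qquad A=\{w\in S:h(w)=1\},\qquad F=\operatorname{conv}A.$$

Then $h\leqslant1$ on $S$. Also $0\in F$. Otherwise some $y\in L$ would satisfy $w(y)<0$ for all $w\in A$, and $C+\varepsilon y$ would lie in the open unit ball for small $\varepsilon>0$, contrary to minimality.

We first show that, for $y\in L$ and $\rho>0$, the set

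$$W(y,\rho)=\{w\in S:h(w)+w(y)\geqslant\rho\}$$

is connected. The set $C'=(C+y)/\rho$ is the intersection of $L$ with a ball, so $C'\cap U(L)$ is connected. Hence so is $T=\{z\in C':\|z\|\geqslant1\}$: either $T=C'$, or each point of $T$ is joined to $C'\cap U(L)$ by a segment in $T$. For $z\in T$, the set $\{w\in S:w(z)\geqslant1\}$ is nonempty and connected, being the radial projection of the convex set $\{w:\|w\|\leqslant1,\ w(z)\geqslant1\}$. The compact set $\{(z,w)\in T\times S:w(z)\geqslant1\}$ is therefore connected, and $W(y,\rho)$ is its projection on $S$.

For every real $\gamma$,

$$\{w\in A:w(y)\geqslant\gamma\}=\bigcap_{k>|\gamma|}W(y/k,\,1+\gamma/k),$$

and the intersection is decreasing. So $A$ is connected and meets each closed half-space in a connected set. This property passes to the subset $A'$ on which $w\mapsto w(y')$ attains its maximum $\gamma'$, because

$$\{w\in A':w(y)\geqslant\gamma\}=\bigcap_{k\geqslant1}\{w\in A:w(y+ky')\geqslant\gamma+k\gamma'\}.$$

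Every face $G$ of $F$ is reached by taking exposed faces finitely many times. Hence $A\cap G$ is connected, and it contains the extreme points of $G$. In particular, all faces of dimension at most one lie in $A$.

Let $p$ be an extreme point of $F\cap(-F)$. Let $G_1,G_2$ be the faces of $F$ whose relative interiors contain $p,-p$. No line is parallel to both faces, since $p$ is extreme, so $\dim G_1+\dim G_2\leqslant n\leqslant3$. Replacing $p$ by $-p$ if necessary, we have $p\in A$.

Choose $z\in C$ with $p(z)=1$. Since $-p\in\operatorname{conv}A$, some $w\in A$ has $w(z)=-1$. Also $w(z')=1$ for some $z'\in C$. Thus $C$ has diameter 2, and Lemma 2 applies. ∎

Theorem 1 is false for $n\geqslant4$ (Example 3), so for larger $n$ we must use many subspaces at once. This is done by a lemma on arbitrary compact subsets of a sphere. Its dimension count is modelled on Frankel's intersection theorem [6].

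In place of smoothness we use two standard results [5, Theorem A.2 and Lemma A.3]. *Alexandrov's theorem* says that a convex function on $R^d$ has a second-order Taylor expansion almost everywhere. *Jensen's lemma* says that if $f$ is a convex function minus a quadratic, with a strict local maximum at $x_0$, then for each $\delta>0$ the points within $\delta$ of $x_0$ at which $f$ plus some linear function has a local maximum form a set of positive measure.

**LEMMA 3.** *Let $q\geqslant2$ and $d\geqslant\max\{2,2q-3\}$. Let $A$ be a compact subset of the unit sphere of a $d$-dimensional normed space, with $0\in\operatorname{conv}A$. Suppose that*

$$\{z\in A\cap L:\eta(z)\geqslant0\} \tag{2.2}$$

*is connected for every $q$-dimensional subspace $L$ and every $\eta\in L^{\rm D}$, including $\eta=0$. Then $A\cap(-A)\ne\varnothing$.*

*Proof.* By radial projection we may take the space to be Euclidean $R^d$, with norm $|\cdot|$. Note that $A$ meets every subspace of dimension at least $q$ in a connected set, since any two points of such a subspace lie in a $q$-dimensional subspace of it.

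*Step 1: $A$ meets every subspace of dimension $q-1$.* Suppose that $A$ misses such a subspace $L'$, and let $\pi$ be the quotient map onto $R^d/L'$. No two vectors $\pi a,\pi b$ with $a,b\in A$ have opposite directions, for then $L'$ would disconnect $A\cap(L'+Ra)$.

If $\pi a,\pi b$ are independent, the directions of the vectors $\pi z$, $z\in A\cap(L'+Ra+Rb)$, form a connected subset of a circle containing no opposite pair. This subset contains the shorter arc between the directions of $\pi a$ and $\pi b$. Hence $\{t\pi a:t>0,\ a\in A\}$ is convex. It omits 0, which contradicts $0\in\operatorname{conv}A$.

*Step 2: no set (2.2) has an isolated point $a$ with $\eta(a)=0$.* If it had one, the set would equal $\{a\}$, so $\eta<0$ on the rest of $A\cap L$. By compactness, $\eta(z)-\varepsilon\,a\cdot z$ would be negative on all of $A\cap L$ for small $\varepsilon>0$. The kernel of this functional in $L$ would contradict Step 1.

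*Step 3.* Suppose now that $A\cap(-A)=\varnothing$, so that the diameter $D$ of $A$ satisfies $0<D<2$. Let $h(x)=\max_{z\in A}z\cdot x$. Then

$$h(x)+h(-x)\leqslant D|x|\leqslant\tfrac12D(1+|x|^2),$$

with equality throughout at some unit vector $x_0$. For $j=1,2,\dots$, apply Jensen's lemma to

$$h(x)+h(-x)-\tfrac12D(1+|x|^2)-|x-x_0|^2/j.$$

With Alexandrov's theorem, this gives points $x_j\to x_0$ such that $h$ has second-order expansions at $x_j$ and $-x_j$, with Hessians $H_j,H_j'\geqslant0$ satisfying

$$H_j+H_j'\leqslant(D+2/j)I.$$

The gradients $a_j=\nabla h(x_j)$ and $b_j=\nabla h(-x_j)$ belong to $A$. Passing to a subsequence, let $a_j,b_j,H_j,H_j'$ converge to $a_0,b_0,H,H'$. Then $(a_0-b_0)\cdot x_0=D$, whence

$$a_0-b_0=Dx_0,\qquad a_0\cdot x_0=-b_0\cdot x_0=D/2\in(0,1).$$

So $V=\{a_0,x_0\}^\perp=\{b_0,x_0\}^\perp$ has dimension $d-2\geqslant2q-5$. By diagonalization, the quadratic form $H-H'$ is semidefinite on some subspace $E_0\subset V$ of dimension $q-2$. Changing the signs of $x_0$ and the $x_j$ if necessary, we have $H\leqslant H'$ on $E_0$, and hence $H\leqslant\frac12DI$ on $E_0$.

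Fix a large $j$, and write $x=x_j$, $a=a_j$, $\kappa=h(x)=a\cdot x$ and $\nu=x-\kappa a$. Let $E$ be the orthogonal projection of $E_0$ on $\{a,x\}^\perp$. By continuity, $0<\kappa<1$, $\nu\ne0$, $\dim E=q-2$, and $H_j\leqslant I$ on $E$. The subspace $L=Ra\oplus R\nu\oplus E$ is an orthogonal sum of dimension $q$.

Consider (2.2) for this $L$ and $\eta(z)=\nu\cdot z$. Its points have the form

$$z=\alpha a+\beta\nu+v,\qquad\beta\geqslant0,\quad v\in E.$$

As $z\to a$, the inequality $z\cdot(x+v)\leqslant h(x+v)$ gives

$$\alpha\kappa+\beta|\nu|^2+|v|^2\leqslant\kappa+\tfrac12|v|^2+o(|v|^2).$$

Since $|z|=1$, we have $1-\alpha=(\beta^2|\nu|^2+|v|^2)/(1+\alpha)$. Therefore

$$\beta|\nu|^2\Big(1-\frac{\kappa\beta}{1+\alpha}\Big)+|v|^2\Big(\frac12-\frac{\kappa}{1+\alpha}-o(1)\Big)\leqslant0.$$

The two brackets tend to $1$ and $(1-\kappa)/2>0$. For $z$ near $a$ this forces $\beta=0$ and $v=0$, so $z=a$. Thus $a$ is isolated and $\eta(a)=0$, contradicting Step 2. ∎

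For strictly convex norms, the half-spaces in (2.2) can be obtained by tilting $L$. This uses a form of the classical monotonicity lemma for normed planes (see [10]), whose short proof we include. Write $N(x)=x/\|x\|$.

**LEMMA 4.** *If $M$ is strictly convex and $l,m$ are independent, then $\|N(l+sm)-m\|$ is a strictly decreasing function of $s\in R$.*

*Proof.* Let $s<s'$, $x=N(l+sm)$ and $y=N(l+s'm)$. Then $y=\alpha x+\beta m$ with $\alpha,\beta>0$. If $\alpha+\beta\geqslant1$, the point $z=y/(\alpha+\beta)$ lies on both segments $[0,y]$ and $[x,m]$, and strict convexity gives

$$\|y-m\|+\|x\|<\|y-z\|+\|z-m\|+\|x-z\|+\|z\|=\|y\|+\|x-m\|.$$

If $\alpha+\beta<1$, the convex function $f(z)=\|z\|+\|z-m\|$ satisfies $f(0)=f(m)<f(x)$, and so $f(y)<f(x)$. In both cases $\|y-m\|<\|x-m\|$. ∎

**THEOREM 2.** *Let $2\leqslant n<\dim M\leqslant\infty$, and let $U(L)$ be $B$-connected for every $n$-dimensional subspace $L$. Then $M$ is an inner product space in each of the following cases:*

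(i) $n\leqslant3$;

(ii) $\dim M\geqslant2n$;

(iii) $\dim M\geqslant2n-2$ *and $M$ is strictly convex.*

*Proof.* Put $d=n$, $d=2n-1$ and $d=\max\{2,2n-3\}$ in the respective cases, so that $3\leqslant d+1\leqslant\dim M$. It is enough to find a projection of norm one from $Z+Rm$ onto $Z$ whenever $\dim Z=d$ and $m\notin Z$. The Blaschke–Kakutani theorem then gives the parallelogram law in every subspace of dimension $d+1$, and hence in $M$. Case (i) now follows from Theorem 1.

In the other cases, let $r>\|m\|$ and $C=Z\cap B(m,r)$. Assign to each $c\in C$ the convex hull of the points of $C$ farthest from $c$. This correspondence has closed graph and nonempty compact convex values, so it has a fixed point by Kakutani's fixed point theorem. Normalize at this point. Then $A=C\cap U(Z)$ satisfies $0\in\operatorname{conv}A$. By Lemma 2, it suffices to show that $A\cap(-A)\ne\varnothing$.

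In case (ii) we apply Lemma 3 with $q=n+1$. By hypothesis, $A$ meets each $n$-dimensional subspace of $Z$, and hence each larger one, in a connected set. Let $L\subset Z$ have dimension $n+1$, and let $\eta\ne0$. The closed subsets of $A\cap L$ on which $\eta\geqslant0$ and $\eta\leqslant0$ have connected union and connected intersection. Each is therefore connected, as required.

In case (iii) we apply Lemma 3 with $q=n$. Let $L\subset Z$ have dimension $n$, and let $\eta\in L^{\rm D}$. For $\varepsilon>0$ put

$$E_\varepsilon=\{l\in U(L):\|N(l+\varepsilon\eta(l)m)-m\|\leqslant r\}.$$

The subspace $L_\varepsilon=\{l+\varepsilon\eta(l)m:l\in L\}$ has dimension $n$. The set $E_\varepsilon$ is homeomorphic to $U(L_\varepsilon)\cap B(m,r)$, so it is compact and connected.

Since $C$ lies in the unit ball, $\|l-m\|\geqslant r$ for all $l\in U(L)$. By Lemma 4, $E_\varepsilon$ contains no point with $\eta(l)<0$. By the same lemma and continuity, the sets $E_\varepsilon$ decrease as $\varepsilon\downarrow0$ to the set (2.2). That set is therefore connected. ∎

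By Lemma 1, in each case of Theorem 2 a space without an inner product has spurious solutions for a nonempty *open* set of data $(l_1,\dots,l_n,m)\in M^{n+1}$. We now come to the main result.

**THEOREM 3.** *Let $n\geqslant2$ and $\max\{3,2n-2\}\leqslant\dim M\leqslant\infty$. The following are equivalent:*

(i) *for every $n$-dimensional subspace $L$ and every $m\in M$, each local solution of (1.1) is global;*

(ii) *$M$ is an inner product space.*

*Proof.* That (ii) implies (i) follows from (1.2). Assume (i). By Lemma 1, $U(L)$ is $B$-connected whenever $\dim L=n$. By Theorem 2(iii), it remains to prove that $M$ is strictly convex.

Suppose not. Choose a subspace $Y$ of dimension $\max\{3,2n-2\}$ whose unit sphere contains a segment. There is then $w\in Y^{\rm D}$ of norm one for which the convex set $\Phi=\{y\in U(Y):w(y)=1\}$ has dimension $f\geqslant1$. Let $x$ be a relative interior point of $\Phi$, and let $V\subset\ker w$ be the span of $\Phi-x$.

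If $f\geqslant n-1$, take $V'\subset V$ of dimension $n-1$, and put $L=Rx+V'$ and $m=-x$. The points of $U(L)$ near $x$ are $x+v$ with $v\in V'$ small, and all are at distance $\|2x+v\|=2$ from $m$. Since $m\in U(L)$, the point $x$ is a spurious solution.

If $f\leqslant n-2$, then $V$ has codimension at least $n-1$ in $\ker w$. Hence some $n$-dimensional $L\subset\ker w$ meets $V$ in exactly a line. Now

$$L\cap B(-rx,r)=\{l\in L:x+l/r\in\Phi\}$$

lies in that line, and for large $r$ it contains both unit vectors of the line. So $U(L)\cap B(-rx,r)$ consists of two points. Either case is a contradiction. ∎

**COROLLARY.** *Let $\dim M\geqslant2$. Problem (1.1) has no spurious solution, for any $m$ and any $L$ of finite dimension at least 2, if and only if $M$ is an inner product space or a strictly convex plane.*

*Proof.* If $\dim M\geqslant3$, use (1.2) and Theorem 3 with $n=2$. In a strictly convex plane, Lemma 4 shows that $N(m)$ is the only local solution when $m\ne0$, and the case $m=0$ is trivial. In any other plane, the construction for $f\geqslant n-1$ above gives a spurious solution. ∎

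*Remark.* Theorem 3 covers every $n$ when $M$ is infinite-dimensional, and every $M$ with $\dim M>n$ when $n\leqslant3$. For a fixed $n\geqslant4$, we have not decided whether it holds when $n<\dim M<2n-2$.

## 3. EXAMPLES

The first two examples show that in the classical function spaces no choice of $L$ avoids spurious solutions. In each, $L$ is an arbitrary subspace of finite dimension $n\geqslant2$. We find a hyperplane $L'$ of $L$, a point $u_0\in U(L)\setminus L'$ and an element $m$ such that

$$\max\{\|u_0-m\|,\|u_0+m\|\}<\min_{u\in U(L')}\|u-m\|. \tag{3.1}$$

Some set $U(L)\cap B(m,r)$ then contains $\pm u_0$ and misses $L'$. It is disconnected, so Lemma 1 applies.

**EXAMPLE 1.** Let $M=C[a,b]$. Choose points $x_1,\dots,x_{n-1}$ whose evaluation functionals are independent on $L$. Let $u_0\in U(L)$ vanish at these points, and let $L'$ be a complement of $Ru_0$ in $L$. Then

$$\delta=\min_{u\in U(L')}\max_i|u(x_i)|>0.$$

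Take disjoint nondegenerate intervals $I_i\ni x_i$ on which $|u(x)-u(x_i)|\leqslant\delta/3$ for all $u\in U(L)$. Let $m$ have norm one, vanish outside these intervals, and take both values $\pm1$ in each. The left side of (3.1) is at most $1+\delta/3$, and the right side is at least $1+2\delta/3$.

**EXAMPLE 2.** Let $M=L_p[a,b]$, with $1\leqslant p<\infty$ and $p\ne2$. Fix representatives for a basis of $L$. Evaluation then defines a measurable map $e:[a,b]\to L^{\rm D}$ whose essential range spans $L^{\rm D}$. Take independent $\xi_1,\dots,\xi_k$ in this range.

For small $\varepsilon>0$, choose disjoint sets $I_i^+,I_i^-$, each of measure $\varepsilon$, on which $e-\xi_i$ tends uniformly to zero as $\varepsilon\to0$. Let $m=\pm1$ on $I_i^\pm$ and $m=0$ elsewhere. Uniformly on $U(L)$,

$$\|u-m\|^p=1+\varepsilon\sum_{i=1}^k\psi(\xi_i(u))+o(\varepsilon),\qquad\psi(s)=|s+1|^p+|s-1|^p-2|s|^p.$$

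For $p>2$ and $s\ne0$,

$$|s+1|^p+|s-1|^p\geqslant2(1+s^2)^{p/2}>2(1+|s|^p),$$

so $\psi(s)>\psi(0)$. For $p<2$ these inequalities are reversed.

If $p>2$, take $k=n-1$, let $u_0$ lie in the common kernel of the $\xi_i$, and let $L'$ be a complement of $Ru_0$. If $p<2$, take $k=1$, $L'=\ker\xi_1$ and any $u_0\in U(L)\setminus L'$. In both cases (3.1) holds for small $\varepsilon$.

**EXAMPLE 3.** The restriction $n\leqslant3$ in Theorem 1 is sharp. For $n\geqslant4$, let $M=R^{n+1}$, with

$$\|x\|=\max\Big\{|x_1|,\dots,|x_{n+1}|,\Big|\sum x_i\Big|\Big\},\qquad L=\Big\{x:\sum x_i=0\Big\}.$$

Every projection onto $L$ has the form $Px=x-(\sum x_j)c$ with $\sum c_j=1$. Choose $i$ with $c_i>0$. Let $x$ have $i$th coordinate 1, two other coordinates $-1$, and the rest 0. Then $\|x\|=1$ and $\|Px\|\geqslant1+c_i$, so no projection has norm one.

Nevertheless $U(L)$ is $B$-connected. Suppose that $C=L\cap B(m,r)$ is nonempty, so that $|\sum m_i|\leqslant r$. The set $T=\{l\in C:\|l\|\geqslant1\}$ is the union of the convex sets

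$$G_i^\sigma=\{l\in C:\sigma l_i\geqslant1\},\qquad\sigma=\pm1.$$

For $i\ne j$ and any signs $\sigma,\tau$, some $l\in C$ has $l_i=m_i+\sigma r$ and $l_j=m_j+\tau r$. Indeed, the remaining $n-1\geqslant3$ coordinates of $l-m$ need only make up a sum of modulus at most $3r$.

Hence $G_i^\sigma$ is nonempty exactly when $\sigma m_i+r\geqslant1$, and two nonempty sets with different subscripts intersect. If $G_i^+$ and $G_i^-$ are both nonempty, then $r\geqslant1$, so some $G_j^\tau$ with $j\ne i$ is nonempty and meets both. Thus $T$ is connected.

A compact convex set is unicoherent: whenever it is the union of two closed connected sets, their intersection is connected. Applying this to $T$ and $C\cap B(0,1)$ shows that $C\cap U(L)$ is connected.

**EXAMPLE 4.** For $n=5$, even the complete absence of spurious solutions does not give a projection of norm one. Let $L$ be the space of real symmetric $3\times3$ matrices of trace zero, with $l\cdot w=\operatorname{tr}(lw)$. We use Cartan's isoparametric cubic (see [4]), putting $\varphi(w)=\operatorname{tr}(w^3)/|w|^2$, $\varphi(0)=0$, and

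$$h_t(w)=\sqrt{1-t^2}\,\big(|w|+\varepsilon t\varphi(w)\big),\qquad|t|\leqslant1.$$

For small $\varepsilon>0$, this is convex and positively homogeneous in $w$. It is also concave in $t$, since

$$\partial_t^2h_t(w)=(1-t^2)^{-3/2}\big(-|w|+\varepsilon(2t^3-3t)\varphi(w)\big).$$

Moreover $h_{-t}(-w)=h_t(w)$. Hence

$$\{(l,t):|t|\leqslant1,\ l\cdot w\leqslant h_t(w)\text{ for all }w\}$$

is the unit ball of a norm on $M=L\oplus R$, and its section at height $t$ has support function $h_t$. The norm on $L$ is Euclidean. A projection $(l,t)\mapsto l+tc$ of norm one would give $h_t(w)+t\,c\cdot w\leqslant|w|$, with equality at $t=0$. Differentiating there would make $\varphi$ linear, which it is not.

We claim that, for $a\in L$ and $\kappa\in R$, every local maximum of

$$a\cdot w+\kappa\varphi(w),\qquad|w|=1, \tag{3.2}$$

is global. The case $\kappa=0$ is clear, and replacing $w$ by $-w$ lets us assume $\kappa>0$. As in Brockett [3], vary a local maximizer $w$ by orthogonal conjugation. The first variation shows that $w$ commutes with $a$, so both may be taken diagonal. Rotation through an angle $s$ in the $(i,j)$ plane changes (3.2) by $-(a_i-a_j)(w_i-w_j)\sin^2s$. The two diagonals may therefore be put in decreasing order simultaneously.

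Thus $w=w(\theta)$ and $a=|a|w(\theta_0)$, where $\theta,\theta_0\in[0,\pi/3]$ and

$$w(\theta)=\sqrt{2/3}\,\operatorname{diag}\big(\cos\theta,\ \cos(\theta-2\pi/3),\ \cos(\theta+2\pi/3)\big).$$

Along this curve (3.2) equals $f(\theta)=|a|\cos(\theta-\theta_0)+\kappa\cos3\theta/\sqrt6$. The function

$$\frac{f'(\theta)}{\sin(\pi/3-\theta)}=|a|\frac{\sin(\theta_0-\theta)}{\sin(\pi/3-\theta)}-\frac{3\kappa}{\sqrt6}\big(3-4\sin^2(\pi/3-\theta)\big)$$

is strictly decreasing on $[0,\pi/3)$. So $f$ has just one local maximizer in $[0,\pi/3]$, and all local maxima of (3.2) have the same value. This proves the claim.

Finally, suppose that $u$ is a spurious solution of (1.1), and let $r=\|u-m\|$. The open convex set $O=\{l\in L:\|l-m\|<r\}$ meets $U(L)$, so it has points both inside and outside the unit ball. Its closure is $C=L\cap B(m,r)$. If $W$ is a small open ball about $u$, the convex set $O\cap W$ misses $U(L)$. It contains points of norm less than one, on a segment from $u$ to a point of $O$ inside the unit ball. Hence $C\cap W$ lies in the unit ball.

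By convexity, $u$ is then the unique maximizer of $l\mapsto l\cdot u$ on $C$. For unit vectors $w$ near $u$, the maximizers of $l\cdot w$ on $C$ therefore lie in $W$. So the support function $h_C$ has a local maximum on $U(L)$ at $u$, with value 1. But if $m=(l_0,t_0)$, then

$$h_C(w)=l_0\cdot w+r\,h_{-t_0/r}(w),$$

which on $U(L)$ is a constant plus a function of the form (3.2). The maximum is therefore global, and all of $C$ lies in the unit ball, a contradiction.
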